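# Coverage from Rational Logging: Sharp Rates for Bandit CLO with Logit Drivers on Every Acyclic Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for contextual linear optimization (CLO) with bandit feedback usually assume that the historical decisions cover the action space. We ask when the logger's own preference for cheap actions supplies the coverage a learner needs. For shortest paths in acyclic networks, the answer depends on one invariant: the largest number $D$ of detours of a single route, which is the maximum vertex degree of the route polytope.

We work with a finite, well-specified model class $\mathcal F$ with bounded differences and with ignorable sub-Gaussian noise. If routes are logged by a logit rule, or by any log-convex choice rule, the worst-case sample complexity of regret $\varepsilon$ is $\Theta(D\log|\mathcal F|/\varepsilon^2)$ on every acyclic network, with universal constants. The learner needs no propensities. The lower bound, whose instances may close roads, applies to every learner, including those that inject pseudo-data.

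If we assume only that cheaper routes are at least as likely as costlier ones, the dependence on the network lies between $D$ and $D^2$. On series-parallel networks and grids it is again of order $D$, by a learner that uses the logged choices as well as the costs. In particular, adding one road can change the sample complexity from linear to exponential in the size of the network.

## 1 Introduction

In the shortest path version of contextual linear optimization, a decision maker sees a context $X$ and chooses a route through a network $G$. Throughout, $G$ is a directed acyclic multigraph with $d$ arcs, a source $s$ and a sink $t$. A *route* is an $s$–$t$ path. We assume that there are at least two routes and that every arc lies on a route. We identify routes with their incidence vectors, which form a set $\mathcal Z\subseteq\{0,1\}^d$.

The mean arc costs at context $x$ are $f_0(x)\in\mathbb R^d$. Each cost model $f$ induces a policy $\pi_f(x)\in\operatorname{argmin}_{z\in\mathcal Z}f(x)^\top z$, with ties broken by a fixed rule. Writing $\pi_0=\pi_{f_0}$, the regret of a policy is

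$$\mathrm{Reg}(\pi)=\mathbb E\big[f_0(X)^\top(\pi(X)-\pi_0(X))\big].\tag{1}$$

Under bandit feedback the learner holds i.i.d. records $\{(X_i,Z_i,C_i)\}_{i=1}^n$. The route $Z_i$ is drawn from a logging policy $p(\cdot\mid X_i)$, and $C_i$ is a noisy observation of its total cost. The costs of individual arcs are not recorded.

### 1.1 Background: coverage & the rationality of the logger

Hu et al. [10] introduced this setting. They assume *coverage*: the matrix $\Sigma_0(x)=\mathbb E[ZZ^\top\mid X=x]$ is invertible on the span of $\mathcal Z$. Soucar and Edmonds [16] point out that real logs often violate this assumption. They propose adding pseudo-data that encode a belief about the costs or about the rationality of the logger. In their experiments, a more rational logger does not consistently produce a more useful log. They attribute this to the topology of the network and leave a rigorous account open [16, appendix B.3].

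There is a reason to hope that rationality can stand in for coverage. A logger who prefers cheap routes neglects the expensive ones, and a cautious learner can do without those. However, the optimal route may be only the most likely of exponentially many routes, so it may never appear in the log. Its cost must then be reconstructed from the total costs of other routes. Our question is: **on which networks does a preference for cheap routes make the optimal policy learnable, and from how many records?**

For logit loggers we show that the number of records is

$$\Theta\!\left(\frac{D\,\log|\mathcal F|}{\varepsilon^2}\right),\tag{2}$$

under the assumptions of section 3, where $D$ is the largest number of ways to leave one route and rejoin it once. Section 2 bounds the coverage of the optimal route in terms of $D$, and finds in every network a subnetwork on which this bound is nearly attained. Section 3 derives matching regret bounds and treats loggers that are only monotone. Section 4 works out examples. Proofs are in appendix A.

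### 1.2 Background: pessimism & route choice

Pessimistic learners need coverage of only one comparator policy [12, 15, 19]. Their guarantees take a coverage coefficient as given. Di et al. [6] characterize the complexity of offline bandits with convex reward classes for a fixed, known logging policy. In our problem the logging policy is unknown and depends on the unknown costs, and the task is to determine how much coverage it must provide.

The closest coverage calculations are those of Swaminathan et al. [17], who compute the coefficient for slates whose slots are logged independently, and Jia et al. [11], who show that state-action coverage suffices for learning from total rewards under Markov logging. Both bound coverage in terms of the logger's marginal probabilities. We bound it by the graph alone, allow loggers that are not Markov, and give a matching lower bound for each graph.

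Logit route choice goes back to Dial [7] and also underlies maximum entropy inverse reinforcement learning [20]. Our weaker condition is the monotonicity axiom of quantal response theory [9]. It is classical that logit overweights families of overlapping routes [5], and our lower bound exploits this effect.

## 2 Coverage created by the logger

We measure the coverage of the optimal route at context $x$ by

$$\kappa(x)=\sup_{v\in\mathbb R^d}\frac{(v^\top\pi_0(x))^2}{\mathbb E[(v^\top Z)^2\mid X=x]},\tag{3}$$

with $0/0=0$. This equals $\pi_0(x)^\top\Sigma_0(x)^\dagger\pi_0(x)$ when $\pi_0(x)$ lies in the range of $\Sigma_0(x)$, and it is infinite otherwise. Every route uses exactly one arc leaving $s$, so constants are linear functions of $z$ and $\kappa(x)\ge1$. An optimally designed experiment achieves $\kappa(x)\le d$ [13].

**Definition 2.1** (Detours)**.** *A detour of a path $A$ is a directed path that has both endpoints on $A$, has no interior vertex on $A$, and is not an arc of $A$. Its span is the set of arcs of $A$ between its endpoints. Two detours conflict if their spans share an arc. The detour number $D=D(G)$ is the largest number of detours of one route. We write $\ell$ for the largest number of pairwise non-conflicting detours of one route.*

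Two routes are adjacent vertices of $\operatorname{conv}(\mathcal Z)$ exactly when they differ by one detour [8]. Hence $D$ is the maximum vertex degree of this polytope. The number $\ell$ is at most $D$ and at most the length of the longest route.

**Definition 2.2** (Rational loggers)**.** *A logger is monotone if, for every $x$,*

$$p(z\mid x)\propto\psi_x\big(f_0(x)^\top z\big)$$

*for some nonincreasing $\psi_x\ge0$ on $[f_0(x)^\top\pi_0(x),\infty)$. It is log-convex if in addition*

$$\psi_x(c+a)\,\psi_x(c+b)\le\psi_x(c)\,\psi_x(c+a+b)\qquad\text{for all }a,b\ge0$$

*and all $c$ in this interval. It is logit if $\psi_x(c)=e^{-\beta(x)c}$ with $\beta(x)\ge0$.*

Log-convex loggers include mixtures of logit drivers with different $\beta$, power-law rules and $\epsilon$-greedy rules. Monotone loggers also include drivers who choose uniformly among the routes cheaper than a threshold. The function $\psi_x$ may vary with $x$ and is not known to the learner.

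**Theorem 2.3** (Coverage from rationality)**.** *At every context $x$:*

1. *a monotone logger has $\kappa(x)\le1+\ell D$;*
2. *a log-convex logger has $\kappa(x)\le1+D$;*
3. *a logit logger has $\kappa(x)\le1+\sum_h e^{-\beta(x)\,\mathrm{gap}(h)}$. The sum is over the detours $h$ of $\pi_0(x)$, and $\mathrm{gap}(h)$ is the extra mean cost of taking $h$.*

The inverse propensity of the optimal route compares it with all other routes. Theorem 2.3 compares it only with its neighbors in the polytope. The proof uses the fact that removing a detour from a logged route cannot make the route less likely. Averaging over such removals expresses the optimal route as a signed combination of logged routes. The same proof applies to matchings and stable sets, with the connected components of the symmetric difference [4] in place of detours.

For a converse we need subnetworks on which even a rational logger explores poorly. A *fan of size $N$* consists of a path $A$, a marked arc of $A$, and all $N$ detours of $A$ whose spans contain the marked arc. Of the $N+1$ ways through a fan, only $A$ uses the marked arc. A nearly indifferent logger therefore rarely sees that arc, even when it is optimal.

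**Theorem 2.4** (Fans account for the detour number)**.** *Every network $G$ contains a subnetwork $H$ made of fans joined in series by paths, whose sizes satisfy*

$$N_1+\dots+N_r\ge D/10.$$

*The routes of $H$ are obtained by choosing, independently for each $j$, one of the $N_j+1$ ways through fan $j$.*

The difficulty is that detours can overlap and nest at many scales. The proof shows that many detours inside a bypassed segment can be recombined into one large fan, possibly around a different path.

## 3 Regret without a coverage assumption

**Assumption 3.1** (Model)**.** *The learner knows a finite class $\mathcal F$ containing $f_0$, and:*

1. *(Bounded differences) $|z^\top(f(x)-g(x))|\le1$ for all $f,g\in\mathcal F$, all $x$ and all $z\in\mathcal Z$.*
2. *(Ignorability) $C=Z^\top f_0(X)+\xi$, where $\mathbb E[e^{\lambda\xi}\mid X,Z]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.*

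Only differences between models are bounded, so the models may share a known large cost on a closed road. For a confidence level $\delta\in(0,1)$, put $\tau=\log(4|\mathcal F|/\delta)$.

### 3.1 Learning from the logged costs

We use a standard pessimistic rule [19]. It imputes to each candidate policy the highest cost that is compatible with the log. Let $\mathcal L(f)=\sum_i(C_i-Z_i^\top f(X_i))^2$ and $\hat{\mathcal F}=\{f:\mathcal L(f)\le\min_g\mathcal L(g)+4\tau\}$. Choose

$$\hat\pi\in\operatorname*{argmin}_{\pi\in\{\pi_g:\,g\in\mathcal F\}}\ \max_{f\in\hat{\mathcal F}}\ \frac1n\sum_{i=1}^nf(X_i)^\top\pi(X_i).\tag{4}$$

**Theorem 3.2** (Upper bound)**.** *Under assumption 3.1, with probability at least $1-\delta$,*

$$\mathrm{Reg}(\hat\pi)\le9\sqrt{\frac{\mathbb E[\kappa(X)]\,\tau}{n}}.$$

*In particular, the bound is at most $9\sqrt{(1+D)\tau/n}$ for log-convex loggers and at most $9\sqrt{(1+\ell D)\tau/n}$ for monotone loggers.*

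The rule does not use $D$, the propensities or the context distribution. The next result shows that its dependence on $D$ for logit loggers cannot be improved on any network.

**Theorem 3.3** (Lower bound)**.** *Fix any network $G$, any $\beta>0$ and any integers $m,n\ge1$. There are a context distribution and a class of size $2^m$ that satisfy assumption 3.1 with standard Gaussian noise and have the following property. Let the logger be logit with parameter $\beta$. For every learner, even one that knows $\beta$ and the context distribution, there is an $f_0\in\mathcal F$ under which*

$$\mathrm{Reg}(\hat\pi)>\frac{1}{102(1+\beta)}\min\left\{1,\sqrt{\frac{Dm}{n}}\right\}$$

*with probability at least $1/7$.*

A learner that injects pseudo-data is still a learner. Injection can therefore beat this bound only by bringing in information about which model in $\mathcal F$ is true.

### 3.2 Learning from the logged costs & choices

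The factor $\ell$ in theorem 2.3 cannot be removed. Take $L$ pairs of parallel arcs in series, with $L$ divisible by 4, so that $D=\ell=L$. Give the arcs in each pair costs 0 and 1. Let the logger choose uniformly among the routes of cost at most $L/4$.

The slack, meaning $L/4$ minus the cost, equals $j$ with probability at most $3^{-j}$. Its second moment is therefore at most $3/2$, while its value on the optimal route is $L/4$. This gives $\kappa\ge L^2/24$.

In this example the logged costs barely vary, but the choices show clearly which arcs are cheap. We now use both sources of information.

The vertices that lie on every route divide $G$ into *blocks* in series. Write $z^{(j)}$ for the part of route $z$ in block $j$. Let $B_j$ be the number of paths through block $j$, and set $B=\sum_{j:B_j\ge2}B_j$.

For $f,g\in\mathcal F$ and a context $x$, put $a=\pi_f(x)$ and $b=\pi_g(x)$. Define

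$$\gamma_j=(f(x)-g(x))^\top(b^{(j)}-a^{(j)}),\qquad S=\sum_j\gamma_j\Big(\mathbb I\{z^{(j)}=a^{(j)}\}-\mathbb I\{z^{(j)}=b^{(j)}\}\Big),$$

and

$$T_{fg}(x,z,c)=S\cdot\Big(1+\tfrac12z^\top(f(x)+g(x))-c\Big).\tag{5}$$

A record votes for $f$ when it follows the recommendation of $f$, and its vote counts for more when the trip was unexpectedly cheap. Let $\hat\rho(f,g)$ be the average of $\sum_j\gamma_j$ over the logged contexts. Following the tournament construction of [3], choose

$$\tilde f\in\operatorname*{argmin}_{f\in\mathcal F}\ \max\Big\{\hat\rho(f,g):\ g\in\mathcal F,\ \sum_iT_{fg}(X_i,Z_i,C_i)\le0\Big\}.\tag{6}$$

**Theorem 3.4.** *Under assumption 3.1, for every monotone logger, with probability at least $1-\delta$,*

$$\mathrm{Reg}(\pi_{\tilde f})\le14\sqrt{B\tau/n}.$$

*If $G$ is two-terminal series-parallel, or a rectangular grid with arcs directed right and up, then $B\le2D$.*

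To collect these results, fix a family of loggers. Let $n^*(G,m,\varepsilon)$ be the least $n$ such that every class with $|\mathcal F|\le2^m$ admits a learner with regret at most $\varepsilon$ with probability at least $0.9$. This must hold for all instances that satisfy assumption 3.1 and have a logger in the family. Theorems 3.2 and 3.4, together with theorem 3.3 at $\beta=1$, give the following.

**Corollary 3.5** (Sample complexity)**.** *For every acyclic network $G$, every $m\ge1$ and every $\varepsilon\le1/204$, the following hold with universal constants.*

1. *For logit loggers and for log-convex loggers, $n^*\asymp Dm/\varepsilon^2$.*
2. *For monotone loggers, $Dm/\varepsilon^2\lesssim n^*\lesssim\min\{\ell D,B\}\,m/\varepsilon^2\le D^2m/\varepsilon^2$.*
3. *For monotone loggers on series-parallel networks and grids, $n^*\asymp Dm/\varepsilon^2$.*

## 4 Examples

### 4.1 Easy & hard topologies

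In table 1, a road with $k$ lanes has $L$ layers of $k$ vertices between $s$ and $t$, with all arcs between consecutive layers.

Table 1: Detour numbers. Under logit logging, $n^*\asymp Dm/\varepsilon^2$.

| Network | Number of routes | $D$ |
|---|---|---|
| $L$ parallel pairs in series | $2^L$ | $L$ |
| The same, plus one arc from $s$ to $t$ | $2^L+1$ | $2^L$ |
| Two-lane road | $2^L$ | $L(L+1)/2$ |
| Three-lane road | $3^L$ | $2^{L+2}-2L-4$ |
| Grid with $(L+1)^2$ vertices | $\binom{2L}{L}$ | $\binom{2L}{L}-1$ |

The first two networks differ by one arc and one route, yet their sample complexities differ exponentially. The $5\times5$ grid used in [10, 16] has $D=69$, the largest possible value for a network with 70 routes.

The second row of the table is the basic obstruction. A *diamond* is a pair of distinct, internally disjoint paths with the same endpoints. A *bypassed chain of length $k$* consists of $k$ diamonds joined in series, possibly by connecting paths, and a further path that meets the chain only at its two ends.

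**Proposition 4.1.** *If the longest bypassed chain in $G$ has length $k\ge0$, then $2^k\le D\le(d+1)^{k+2}$.*

Thus, for each family of loggers in corollary 3.5, the dependence on the network is polynomial in $d$ when $k$ is bounded. It is superpolynomial when $k/\log d\to\infty$.

### 4.2 Stronger assumptions on the drivers

**Remark 4.2** (A coverage threshold on grids)**.** Consider the grid of table 1 with a logit logger. Suppose that every detour of the optimal route with $j$ arcs has gap at least $\gamma j$. There are at most $2L\cdot2^j$ such detours for each $j\le2L$. Theorem 2.3 therefore gives $\kappa\le1+4L^2$ whenever $\beta\gamma\ge\log2$.

This threshold is exact. Give one boundary route cost 0 and every other arc cost $\gamma$. Only the optimal route passes through the corner on that boundary, so $\kappa\ge\binom{2L}{L}e^{-2L\beta\gamma}$. This is exponential in $L$ when $\beta\gamma<\log2$.

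**Remark 4.3** (Overlap corrections)**.** Corrections such as path-size logit [2] multiply the logit probabilities by route weights $\nu(z)>0$. No weights that are fixed independently of the costs remove the obstruction.

Extend a fan of size $N$ to routes $z_0,\dots,z_N$, where $z_0$ uses the marked arc. If $\nu(z_0)\le N^{-1/2}\sum_{i\ge1}\nu(z_i)$, close all arcs outside these routes. Otherwise the lightest $z_i$ has $\nu(z_i)<N^{-1/2}\nu(z_0)$, and we close all arcs outside $z_0$ and $z_i$. In either case one open route has an arc of its own and a share of at most $1/(1+\sqrt N)$ of the open weight. Making that route optimal by a small margin, and making the closures costly enough, gives $\kappa\ge\sqrt N$.

## 5 Discussion & limitations

For logit and log-convex loggers, corollary 3.5 settles how topology affects the worst-case value of a log, up to universal constants. When $D$ is small, the drivers supply the necessary coverage. When $D$ is large, a preference for cheap routes is not enough, and informative priors or new experiments may be needed.

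The results have several limitations. First, for monotone loggers on general networks, our bounds can differ by a factor of up to $\ell$. We do not know whether the rate is always of order $D$. Second, the logger responds to mean costs. The simulated logger of [16] responds to realized costs and is outside our model, so we do not claim to explain its measured regret. Third, the lower bound is a worst case over model classes and allows closed roads. A particular class can be much easier. Fourth, both learners enumerate a finite class, and we do not address efficient implementation. Finally, our characterization does not cover networks with directed cycles.

# Appendix

## A Proofs

We write $A[x,y]$ for the part of a path $A$ from vertex $x$ to vertex $y$. Since $G$ is acyclic, every directed walk is a path, and two paths visit their common vertices in the same order.

### A.1 Proof of theorem 2.3

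*Proof.* Fix $x$, suppress it from the notation, and let $z^*=\pi_0(x)$. Identify a detour $g$ of $z^*$ with its incidence vector minus that of its span. Splitting a route at the vertices it shares with $z^*$ shows that

$$I\mapsto z^*+\sum_{g\in I}g$$

is a bijection from conflict-free sets of detours to routes. We regard $p$ as a law on these sets. Optimality of $z^*$ gives $f_0^\top g\ge0$ for every detour. Hence $p(I-g)\ge p(I)$ whenever $g\in I$.

Call $h$ *free* for $I$ if it conflicts with no member of $I$. In particular, a free detour is not in $I$. Put

$$c_h(I)=\frac{p(I+h)}{p(I)}$$

if $h$ is free and $p(I)>0$, and put $c_h(I)=0$ otherwise. Then $\lambda_h:=\max_Ic_h(I)\le1$. Also, $p(I)c_h(I)=p(I+h)$ whenever $h$ is free, including when $p(I)=0$. Reindexing the sum gives, for every function $\varphi$,

$$\mathbb E[c_h(I)\varphi(I)]=\mathbb E[\mathbb I\{h\in I\}\varphi(I-h)].$$

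This is a discrete Georgii–Nguyen–Zessin identity [14]. Set $U(I)=\sum_hc_h(I)-|I|$, the analogue of a point process innovation [1]. Summing over $h$ gives

$$\mathbb E[U\varphi]=\mathbb E\sum_{g\in I}\big(\varphi(I-g)-\varphi(I)\big).\tag{7}$$

Taking $\varphi=1$ gives $\mathbb EU=0$. Taking $\varphi=Z$ gives $\mathbb E[UZ]=z^*-\mathbb EZ$. Thus $z^*=\mathbb E[(1+U)Z]$, and Cauchy–Schwarz yields

$$\kappa\le1+\mathbb EU^2.$$

Now take $\varphi=U$ in (7) and use $\mathbb E|I|=\sum_h\mathbb Ec_h(I)$. We obtain

$$\mathbb EU^2=\sum_h\mathbb ER_h(I),\qquad R_h(I)=c_h(I)+\sum_{g\in I}\big(c_h(I-g)-c_h(I)\big).$$

We bound $R_h(I)$ when $p(I)>0$.

If $h$ is not free for $I$, then $c_h(I)=0$. Moreover, $h$ is free for $I-g$ for at most one $g\in I$. Hence $R_h(I)\le\lambda_h\le1$.

If $h$ is free for $I$, then $R_h(I)\le1+|I|\le\ell$, because $I+h$ is conflict-free. There are at most $D$ detours, so part 1 follows.

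Suppose that the logger is also log-convex and that $h$ is free for $I$. Apply definition 2.2 with $c$ equal to the cost of $I-g$, $a=f_0^\top g$ and $b=f_0^\top h$. This gives $c_h(I-g)\le c_h(I)$, so $R_h(I)\le\lambda_h$ in this case too. Therefore $\mathbb EU^2\le\sum_h\lambda_h\le D$, which proves part 2. For a logit logger, $\lambda_h=e^{-\beta f_0^\top h}$, which proves part 3. □

### A.2 Proof of theorem 2.4

Let $P(x,y)$ be the largest size of a fan whose path runs from $x$ to $y$. Extending a path at either end preserves its detours, by acyclicity. Hence $P(x,y)$ does not decrease when $x$ moves backward or $y$ moves forward along a route.

**Lemma A.1.** *If an $x$–$y$ path $A$ has a detour $A'$ from $x$ to $y$, then $A$ has at most $4P(x,y)$ detours.*

*Proof.* Write $P=P(x,y)$. Call a detour of $A$ *touching* if it contains an interior vertex of $A'$.

Substituting a non-touching detour $h\ne A'$ into $A$ gives a detour of $A'$ from $x$ to $y$. If $A'$ is a single arc, it is itself non-touching, and we map it to $A$. This map is injective, and each image spans every arc of $A'$. So there are at most $P$ non-touching detours.

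For a vertex $u$ of $A$, let $\mathcal H_-(u)$ be the set of touching detours with spans in $A[x,u]$. Let $\mathcal H_+(u)$ be the set of those with spans in $A[u,y]$. We claim that

$$|\mathcal H_-(u)|\,|\mathcal H_+(u)|\le P^2.\tag{8}$$

Assume that both sets are nonempty, so that $u$ is interior to $A$. Every interior vertex of $A'$ on a member of $\mathcal H_-(u)$ reaches $u$. In turn, $u$ reaches every interior vertex of $A'$ on a member of $\mathcal H_+(u)$. By acyclicity, some arc $e=(b,b')$ of $A'$ separates the first group of vertices from the second. Both $b$ and $b'$ are interior to $A'$.

Cut each $h\in\mathcal H_-(u)$ as $h_1h_2$ at the last vertex $w$ of $h$ that is interior to $A'$. Define

$$\alpha_-(h)=h_1\,A'[w,b],\qquad\omega_-(h)=h_2\,A[\mathrm{end}(h),u].$$

This pair determines $h$. Indeed, $\omega_-(h)$ starts at $w$, and $h_2$ is its part up to its first vertex on $A$. Then $h_1$ is the part of $\alpha_-(h)$ up to $w$.

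Symmetrically, cut each $h\in\mathcal H_+(u)$ as $h_1h_2$ at the first vertex $w$ of $h$ that is interior to $A'$. Define

$$\omega_+(h)=A[u,\mathrm{start}(h)]\,h_1,\qquad\alpha_+(h)=A'[b',w]\,h_2.$$

This pair also determines $h$. Let $a_\pm$ and $o_\pm$ be the numbers of distinct values of $\alpha_\pm$ and $\omega_\pm$. Then $|\mathcal H_\pm(u)|\le a_\pm o_\pm$.

Every concatenation $\alpha_-\,e\,\alpha_+$ is a detour of $A$ that starts before $u$ and ends after $u$. It therefore spans the arc of $A$ leaving $u$. Splitting it at $e$ recovers the pair, so $a_-a_+\le P$.

Every concatenation $\omega_-\omega_+$ has no interior vertex on $A'$ and is a detour of $A'$ that spans $e$. Splitting it at $u$ recovers the pair, so $o_-o_+\le P$. Multiplying the two bounds proves (8).

If there are at most $P$ touching detours, we are done. Otherwise let $u$ be the first vertex of $A$ with $|\mathcal H_-(u)|>P$, and let $u'$ be its predecessor. Each touching detour belongs to $\mathcal H_-(u')$, spans the arc of $A$ from $u'$ to $u$, or belongs to $\mathcal H_+(u)$. Each of these groups has at most $P$ members, the last by (8). The total, including non-touching detours, is at most $4P$. □

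*Proof of theorem 2.4.* Let $z$ be a route with $D$ detours. Call an arc of $z$ *spanned* if it lies in the span of some detour. Let $e_1$ be the first spanned arc. Given $e_j$, choose a detour $h_j$ that spans $e_j$ and ends as late as possible. Let $e_{j+1}$ be the first spanned arc after the end of $h_j$, and stop if there is none.

Let $x_j$ be the head of $e_{j-1}$ and let $y_j$ be the tail of $e_{j+1}$. Use $s$ and $t$, respectively, when these arcs do not exist. Put $P_j=P(x_j,y_j)$.

No detour spans two of the arcs $e_j$. Hence the detours that span $e_j$ are detours of $z[x_j,y_j]$, and there are at most $P_j$ of them.

Every spanned arc after $e_j$ and before $e_{j+1}$ lies in the span of $h_j$, as does every spanned arc after $e_j$ when $j$ is the last index. So a detour that spans none of the selected arcs is a detour of the segment bypassed by some $h_j$. By lemma A.1, there are at most $4P_j$ such detours for each $j$. Therefore

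$$D\le5\sum_jP_j.$$

Keep either the odd or the even indices, whichever gives the larger sum. That sum is at least $D/10$. The retained segments $z[x_j,y_j]$ are vertex-disjoint, because $y_j$ precedes $x_{j+2}$. Replace each of them by a fan of size $P_j$ from $x_j$ to $y_j$, and call the result $H$. By acyclicity, the fans are vertex-disjoint and lie in series.

Within a fan, arcs leave its path only before the marked arc and rejoin it only after the marked arc. So every way through the fan is either its path or its path with one of the $P_j$ detours substituted. □

### A.3 Proof of theorem 3.2

*Proof.* Write $u_f=Z^\top(f-f_0)(X)$ and $Q_f=\sum_iu_{f,i}^2$. Then

$$\mathcal L(f)-\mathcal L(f_0)=Q_f-2\sum_i\xi_iu_{f,i}.$$

Assumption 3.1 gives $\mathbb Ee^{\xi u_f/2-u_f^2/8}\le1$. Since $u_f^2\le1$, we also have $\mathbb Ee^{-u_f^2}\le\exp(-(1-e^{-1})\mathbb Eu_f^2)$. By Markov's inequality, each of the following fails with probability at most $e^{-\tau}$:

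$$\mathcal L(f)-\mathcal L(f_0)\ge Q_f/2-4\tau,\qquad(1-e^{-1})\,n\,\mathbb Eu_f^2\le Q_f+\tau.\tag{9}$$

Let $\hat V_f(\pi)=\frac1n\sum_if(X_i)^\top\pi(X_i)$ and $\zeta=\sqrt{2\tau/n}$. Pointwise,

$$0\le f_0^\top(\pi_f-\pi_0)\le(f_0-f)^\top(\pi_f-\pi_0)\le2,$$

and $|(f-f_0)^\top\pi_0|\le1$. By Hoeffding's inequality, each of the following also fails with probability at most $e^{-\tau}$:

$$\mathrm{Reg}(\pi_f)\le\hat V_{f_0}(\pi_f)-\hat V_{f_0}(\pi_0)+\zeta,\qquad\hat V_f(\pi_0)-\hat V_{f_0}(\pi_0)\le\mathbb E[(f-f_0)^\top\pi_0]+\zeta.$$

All four inequalities hold for every $f$ with probability at least $1-\delta$. On this event, (9) shows that $f_0\in\hat{\mathcal F}$. It also shows that every $f\in\hat{\mathcal F}$ has $Q_f\le16\tau$, and hence $\mathbb Eu_f^2\le27\tau/n$. For these $f$, definition (3) and Cauchy–Schwarz give

$$\mathbb E[(f-f_0)^\top\pi_0]\le\sqrt{27\,\mathbb E[\kappa(X)]\,\tau/n}.$$

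Since $f_0\in\hat{\mathcal F}$, rule (4) gives $\hat V_{f_0}(\hat\pi)\le\max_{f\in\hat{\mathcal F}}\hat V_f(\pi_0)$. Consequently,

$$\mathrm{Reg}(\hat\pi)\le\sqrt{27\,\mathbb E[\kappa(X)]\,\tau/n}+2\zeta.$$

The first claim follows from $\kappa\ge1$ and $\sqrt{27}+2\sqrt2<9$. The remaining claims follow from theorem 2.3. □

### A.4 Proof of theorem 3.3

*Proof.* We use Assouad's method. Take the subnetwork $H$ of theorem 2.4, with marked arcs $e_1,\dots,e_r$. Set

$$W=\sum_j(N_j+1)\ge\frac D{10},\qquad\eta=\frac{\min\{1,\sqrt{Wm/n}\}}{4(1+\beta)},\qquad u(z)=\frac\eta W\sum_j(N_j+1)z_{e_j}.$$

Then $u(z)\in[0,\eta]$ for every route. Under the uniform law on the routes of $H$, the variables $z_{e_j}$ are independent with means $1/(N_j+1)$. The variance of $u$ under this law is $\eta^2\sum_jN_j/W^2<\eta^2/W$.

Let $\theta$ give cost $K>0$ to each arc outside $H$ and cost 0 to each arc of $H$. Let $p_0$ be the logit law for $\theta$. As $K\to\infty$, this law tends to the uniform law on the routes of $H$. Fix $K$ large enough that $v=u-\mathbb E_{p_0}u$ satisfies $\mathbb E_{p_0}v^2\le\eta^2/W$. The function $v$ is linear in $z$, because constants are linear on $\mathcal Z$. Also, $|v|\le\eta$.

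Let $X$ be uniform on $\{1,\dots,m\}$. For $\sigma\in\{-1,1\}^m$, define

$$f_\sigma(i)^\top z=\theta^\top z+\sigma_iv(z).$$

These models differ by at most $2\eta\le1$ on every route, so assumption 3.1 holds.

The subnetwork $H$ has a route with $u=0$ and a route with $u=\eta$. The regret at context $i$ is therefore at least

$$\Lambda_i=\begin{cases}u(\hat\pi(i))&\text{if }\sigma_i=1,\\ \eta-u(\hat\pi(i))&\text{if }\sigma_i=-1.\end{cases}$$

For a randomized policy, $u(\hat\pi(i))$ denotes the mean over its randomization.

Fix all signs except $\sigma_i$, and compare each of $\sigma_i=\pm1$ with the reference model in which $\sigma_i=0$. At context $i$, the KL divergence from the reference law of $(Z,C)$ is

$$\log\mathbb E_{p_0}e^{\mp\beta v}+\tfrac12\mathbb E_{p_0}v^2\le\big(\beta^2+\tfrac12\big)\frac{\eta^2}W.$$

Here we used $\mathbb E_{p_0}v=0$ and $e^y\le1+y+y^2$ for $|y|\le1$. The divergence between the full logs is $n/m$ times the divergence at context $i$, so it is at most $1/16$.

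By Pinsker's inequality and the triangle inequality, the logs under $\sigma_i=1$ and $\sigma_i=-1$ are within total variation distance $1/2$. The two possible values of $\Lambda_i$ are nonnegative and sum to $\eta$. For uniformly random $\sigma$, it follows that $\mathbb E\Lambda_i\ge\eta/4$.

The average $\Lambda=\frac1m\sum_i\Lambda_i$ lies in $[0,\eta]$ and has mean at least $\eta/4$. Hence $\Lambda>\eta/8$ with probability at least $1/7$. The same holds for some fixed $\sigma$. Finally, $\mathrm{Reg}(\hat\pi)\ge\Lambda$ and $32\sqrt{10}<102$. □

### A.5 Proof of theorem 3.4

*Proof.* Take $f=f_0$ and fix $g\in\mathcal F$. We first condition on $X=x$. Put $v=f_0(x)-g(x)$ and $\Gamma=\sum_j\gamma_j$.

In each block, $a^{(j)}$ is optimal for $f_0$ and $b^{(j)}$ is optimal for $g$. Hence $\gamma_j\ge0$ and

$$f_0(x)^\top(b-a)\le\Gamma=v^\top(b-a)\le2.$$

Write $S=\sum_j\gamma_js_j$, where $s_j$ is the difference of indicators in the definition of $S$. Then $|S|\le2$. With $h(z)=1-v^\top z/2\in[\frac12,\frac32]$, we have

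$$T:=T_{f_0g}=S\,h(Z)-S\xi.$$

Fix a block $j$ with $\gamma_j>0$, and let $y$ denote the part of the route outside this block. Monotonicity gives $p(a^{(j)},y)\ge p(w,y)$ for every path $w$ through the block. It follows that

$$q_j:=\Pr(Z^{(j)}=a^{(j)})\ge1/B_j,\qquad\mu_j(y):=p(a^{(j)},y)-p(b^{(j)},y)\ge0.$$

Note that $\sum_y\mu_j(y)=\mathbb Es_j$. Since $h(a^{(j)},y)-h(b^{(j)},y)=\gamma_j/2$,

$$\mathbb E[s_jh(Z)]=\sum_y\mu_j(y)h(b^{(j)},y)+\tfrac12\gamma_jq_j\ge\tfrac12\big(\mathbb Es_j+\gamma_jq_j\big).$$

The variable $S-\gamma_js_j$ depends only on $y$ and is at most 2. Also, $\Pr(s_j\ne0)\le2q_j$. Therefore

$$\mathbb E[s_jS]\le2\big(\mathbb Es_j+\gamma_jq_j\big).$$

Multiply the last two displays by $\gamma_j$ and sum over $j$. Using $\mathbb Es_j\ge0$ and Cauchy–Schwarz, we get

$$\mathbb ES^2\le4\,\mathbb ET,\qquad\mathbb ET\ge\frac12\sum_j\frac{\gamma_j^2}{B_j}\ge\frac{\Gamma^2}{2B}.$$

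Now average over $X$, and write $\rho(g)=\mathbb E\Gamma\ge\mathrm{Reg}(\pi_g)$. Unconditionally,

$$\mathbb ES^2\le4\,\mathbb ET,\qquad\mathbb ET\ge\rho(g)^2/(2B).\tag{10}$$

Let $\lambda=1/36$ and $J=-\lambda Sh(Z)+\lambda^2S^2/2$. Then $|J|\le2\lambda|S|\le1$. Integrating out the noise and using (10),

$$\mathbb Ee^{-\lambda T}\le\mathbb Ee^J\le1-\lambda\,\mathbb ET+\tfrac92\lambda^2\,\mathbb ES^2\le1-\frac{\mathbb ET}{72}.$$

Hence

$$\Pr\Big(\sum_iT_{f_0g}(X_i,Z_i,C_i)\le0\Big)\le\exp\Big(-\frac{n\rho(g)^2}{144B}\Big).$$

Put $\rho_0=12\sqrt{B\tau/n}$ and $\zeta=\sqrt{2\tau/n}$. By this bound, Hoeffding's inequality and a union bound, the following hold for every $g$ with probability at least $1-\delta$:

- if $\sum_iT_{f_0g}\le0$, then $\rho(g)\le\rho_0$;
- $|\hat\rho(f_0,g)-\rho(g)|\le\zeta$.

On this event, the objective in (6) is at most $\rho_0+\zeta$ at $f_0$, and therefore also at $\tilde f$.

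If $\sum_iT_{f_0\tilde f}\le0$, then $\rho(\tilde f)\le\rho_0$. Otherwise $\sum_iT_{\tilde ff_0}<0$, because $T_{gf}=-T_{fg}$. Since $\hat\rho$ is symmetric, this gives $\hat\rho(f_0,\tilde f)\le\rho_0+\zeta$. In both cases,

$$\mathrm{Reg}(\pi_{\tilde f})\le\rho_0+2\zeta\le14\sqrt{B\tau/n},$$

where the last step uses $B\ge2$.

It remains to compare $B$ with $D$. In a series-parallel network, each block with $B_j\ge2$ is a parallel composition of two networks. Choose a route that passes through the side with fewer paths in every such block. Each path through the other side is a detour of this route, so $D\ge B/2$. In a grid, every other route differs from a boundary route by exactly one detour. Hence $B=|\mathcal Z|=D+1\le2D$. □

### A.6 Proof of proposition 4.1

*Proof.* Extend the bypass of a chain of length $k$ to a route. All $2^k$ paths through the chain are detours of this route, so $D\ge2^k$.

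For the upper bound we use a counting argument familiar from the study of ambiguous automata [18]. Fix a route $z$ and two vertices $x,y$ on it. Let $G_{xy}$ be the union of the detours of $z$ from $x$ to $y$. This subgraph meets $z$ only at $x$ and $y$.

Follow one such detour from $x$. Mark the first arc after which the part traversed is no longer the only path in $G_{xy}$ between its endpoints. Restart from the head of that arc, and repeat until reaching $y$. The marked arcs determine the detour, because each unmarked stretch is the unique path in $G_{xy}$ between its endpoints.

Each marked arc ends a stretch whose endpoints are joined by two distinct paths, and two such paths contain a diamond. These diamonds lie in series and are bypassed by $z[x,y]$. So at most $k$ arcs are marked, and there are at most $(d+1)^k$ detours from $x$ to $y$. Summing over at most $(d+1)^2$ pairs $x,y$ completes the proof. □
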